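# On Mean Proximity of Ritz Values Generated by Randomly Oriented Trial Subspaces with Prescribed Angles

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one trial subspace is replaced with another, the absolute changes in the Ritz values of a symmetric matrix are weakly majorized by the spread of the spectrum times the sines of the principal angles. This known bound describes the worst position of the two subspaces relative to the matrix. We ask what happens in a typical position, where the angles are prescribed and the pair of subspaces is rotated uniformly at random.

Let the matrix be real of order $n$, let the subspaces have dimension $m\le n/2$, and let $\sigma^2$ be the sum of the squared sines of the angles. We prove that the mean absolute changes of any $k$ Ritz values with fixed indices add up to at most an absolute constant times the spread times

$$\sqrt{\frac mn\,\log\Big(1+\frac{k^2\sigma^2}{m^2}\Big)}.$$

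Nothing is assumed about the spectrum. A bound for the vector of mean changes in every symmetric gauge function follows. Over the class of all symmetric matrices, the estimate has the correct order for every set of angles if $k=m$, and more generally whenever one of the numbers $m/k$, $n/m$, $\sigma$ is bounded.

*Key words:* Rayleigh–Ritz method, Ritz values, principal angles, random subspace, majorization, gauge function, Hermite expansion

*MSC:* 65F15, 15A42, 60B20

## 1 Introduction

Let $A\in\mathbf R^{n\times n}$ be symmetric, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Let $\mathcal X$ and $\mathcal Y$ be $m$-dimensional subspaces with orthonormal bases $Q_{\mathcal X}$ and $Q_{\mathcal Y}$. The Ritz values $\alpha_1\le\dots\le\alpha_m$ and $\beta_1\le\dots\le\beta_m$ are the eigenvalues of $Q_{\mathcal X}^TAQ_{\mathcal X}$ and $Q_{\mathcal Y}^TAQ_{\mathcal Y}$. The principal angles $\theta_j\in[0,\pi/2]$ are the arccosines of the singular values of $Q_{\mathcal X}^TQ_{\mathcal Y}$. We put

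$$\sigma=\Big(\sum_{j=1}^m\sin^2\theta_j\Big)^{1/2},\qquad\text{so that}\quad \sigma\le\|\theta\|\le\frac\pi2\,\sigma .$$

Here $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We assume $\sigma>0$ and, except in Remark 7, $2m\le n$.

Knyazev and Argentati [12] proved, up to a factor $\sqrt2$ that they later removed [13], that for every set $J$ of $k$ indices

$$\sum_{j\in J}|\alpha_j-\beta_j|\le(\lambda_{\max}-\lambda_{\min})\max_{|I|=k}\sum_{i\in I}\sin\theta_i. \tag{1}$$

Bounds that also involve the intermediate eigenvalues of $A$ can be found in [14]. All these results concern the worst case. The numerical tests of [12] generate random pairs of subspaces with prescribed angles and record the largest changes observed. We ask how large the changes in such an experiment are on average.

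We call $(\mathcal X,\mathcal Y)$ a *randomly oriented pair with angles* $\theta$ if it is the image of a fixed pair with these angles under a Haar distributed orthogonal matrix. Our main result is that, for such a pair, every fixed $A$, and every fixed set $J$ of $k$ indices,

$$\sum_{j\in J}\mathbb E|\alpha_j-\beta_j|\le C(\lambda_{\max}-\lambda_{\min})\,\Omega_k,\qquad \Omega_k=\sqrt{\frac mn\log\Big(1+\frac{k^2\sigma^2}{m^2}\Big)}. \tag{2}$$

For example, let $r$ of the angles equal $\pi/2$ and the others vanish. The total change of the Ritz values can be $r$ times the spread. By (2), its mean is at most $C\sqrt{(m/n)\log(1+r)}$ times the spread.

Our second result is a lower bound. It shows that, over all $A$ and $J$, the order of (2) is attained if any one of $m/k$, $n/m$, $\sigma$ is bounded. In particular, for all $m\le n/2$ and all angles,

$$c\sqrt{\frac mn\log(1+\sigma^2)}\ \le\ \sup_A\frac{\mathbb E\sum_{j=1}^m|\alpha_j-\beta_j|}{\lambda_{\max}-\lambda_{\min}}\ \le\ C\sqrt{\frac mn\log(1+\sigma^2)}, \tag{3}$$

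where $A$ ranges over nonscalar symmetric matrices.

The closest earlier estimate for arbitrary $A$ that we know is due to E. and M. Meckes; see [15, Theorem 3.5] and [16, Theorem 16]. It concerns the Ritz values of a single random subspace and implies the upper bound $Cm^{2/3}n^{-1/3}$ in (3), with no dependence on the angles. Since $\sigma^2\le m$, estimate (3) improves this by a factor of order at least $(mn)^{1/6}/\sqrt{\log(1+m)}$. Fluctuations of the size of the square root of a logarithm are classical for Gaussian matrices [8].

Several ideas in the proofs come from elsewhere. The stability of eigenvalue counts under low rank changes is used to prove concentration, e.g., in [5]. The test density in Lemma 2 and the estimate of its Hermite components follow likelihood ratio calculations for spiked Wishart matrices [2]. The resampling argument in Lemma 9 is that of [6].

Section 2 treats a single Ritz value. Section 3 studies functions of a subspace that change little when one basis vector is replaced. We prove (2) and its version for gauge functions in Section 4, and the lower bound in Section 5.

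## 2 Bounds on Mean Changes in a Single Ritz Value

We first join $\mathcal X$ to $\mathcal Y$ by a path. Let $\Sigma$ be a random $(n-m)\times m$ matrix with singular values $\theta_j$, whose distribution is invariant under orthogonal multiplications on both sides. Let $O$ be an independent Haar orthogonal matrix of order $n$, and put

$$[\,Q(\tau)\ \ Q_\perp(\tau)\,]=O\exp\left(\tau\begin{bmatrix}0&-\Sigma^T\\ \Sigma&0\end{bmatrix}\right),\qquad 0\le\tau\le1,$$

where $Q(\tau)$ has $m$ columns. Two pairs with the same angles differ by an orthogonal transformation. We may therefore take $\mathcal X$ and $\mathcal Y$ to be the column spaces of $Q(0)$ and $Q(1)$.

For each $\tau$, the matrix $[\,Q\ \ Q_\perp]$ is Haar distributed and independent of $\Sigma$, and $\dot Q=Q_\perp\Sigma$. The entries of $\Sigma$ are centered and uncorrelated, with variance $\|\theta\|^2/(m(n-m))$. Hence, for any $n\times m$ matrix function $B$ of $Q=Q(\tau)$,

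$$\mathbb E\,\big(\operatorname{tr}B^T\dot Q\big)^2=\frac{\|\theta\|^2}{m(n-m)}\,\mathbb E\|Q_\perp^TB\|_F^2. \tag{4}$$

**Theorem 1** *For a randomly oriented pair with angles $\theta$ and every $j$,*

$$\mathbb E|\alpha_j-\beta_j|\le(\lambda_{\max}-\lambda_{\min})\frac{\|\theta\|}{\sqrt{m(n-m)}}.$$

**PROOF.** By continuity, we may assume that $A$ has simple eigenvalues. The discriminant of $Q^TAQ$ is a real analytic function on the connected Grassmann manifold and is nonzero at invariant subspaces. So for each $\tau$ the Ritz values are almost surely simple.

The $j$th Ritz value is a Lipschitz function of $\tau$. Where it is simple, its derivative is $\operatorname{tr}B^T\dot Q$ with $B=2AQv_jv_j^T$, where $v_j$ is the corresponding unit eigenvector of $Q^TAQ$. A shift of $A$ does not change $Q_\perp^TAQ$, so

$$\|Q_\perp^TB\|_F=2\|Q_\perp^TAQv_j\|\le\lambda_{\max}-\lambda_{\min}.$$

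We apply (4) and integrate over $\tau$. □

For $m=1$ this bounds the mean change of the Rayleigh quotient. Summing over $j\in J$ gives (2) when $k\sigma\le m$. For larger $k\sigma$ we need to use interlacing as well.

## 3 Functions of a Subspace with Bounded Differences

Two $m$-dimensional subspaces are *adjacent* if their intersection has dimension $m-1$. A measurable real function $F$ of a subspace has *bounded differences* if its values on adjacent subspaces differ by at most one. The number of Ritz values below a given point is an example. Indeed, by interlacing, on each of two adjacent subspaces it exceeds the corresponding number for the intersection by $0$ or $1$.

We use the Hermite expansion $f=\sum_{d\ge0}f_d$ of a square integrable function of a standard Gaussian vector; see [11]. It satisfies

$$\mathbb E\|\nabla f\|^2=\sum_d d\,\|f_d\|_{L^2}^2,\qquad \mathbb E\|\nabla^2f\|_F^2=\sum_d d(d-1)\|f_d\|_{L^2}^2. \tag{5}$$

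The component $f_d$ corresponds isometrically to a symmetric tensor $T_d$ of order $d$. If $g$ and $g'$ are jointly Gaussian standard vectors with symmetric cross-covariance $R$, then

$$\mathbb E f(g)f(g')=\sum_d\,(T_d,R^{\otimes d}T_d). \tag{6}$$

**Lemma 2** *Let $G$ be a standard Gaussian $n\times s$ matrix. Let $\Phi$ be square integrable, with $\Phi(GU)=\Phi(G)$ for all orthogonal $U$, and put $f(u)=\mathbb E[\Phi(G)\mid Ge_1=u]$. Then $f$ is even and*

$$\sum_{\ell\ge1}\frac{\|f_{2\ell}\|_{L^2}^2}{\rho_\ell}\le\operatorname{Var}\Phi,\qquad\text{where}\quad\rho_\ell=\prod_{i=0}^{\ell-1}\frac{2i+1}{s+2i}. \tag{7}$$

*If, in addition, $f$ almost surely takes values in an interval of length one, then*

$$\sqrt s\,\|f_2\|_{L^2}\le8+\tfrac13\sqrt{\operatorname{Var}\Phi}. \tag{8}$$

**PROOF.** The choice $U=-I$ shows that $f$ is even. Let $v,v'$ be independent uniform unit vectors in $\mathbf R^s$, so that $\rho_\ell=\mathbb E(v,v')^{2\ell}$. Let $S$ be the sum of the first $L$ terms in (7). Put $\phi=\sum_{\ell=1}^Lf_{2\ell}/\rho_\ell$ and $\bar\phi(G)=\mathbb E_v\phi(Gv)$. The invariance of $\Phi$ gives $\mathbb E\,\Phi\bar\phi=\mathbb E f\phi=S$. Also $\mathbb E\bar\phi=0$, and (6) with $R=(v,v')I$ gives $\mathbb E\bar\phi^2=S$. Thus $S\le\sqrt{S\operatorname{Var}\Phi}$, which proves (7).

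To prove (8), we assume $f_2\ne0$ and choose orthonormal coordinates in which $f_2(u)=\frac12\sum_ib_i(u_i^2-1)$. Then $\|f_2\|_{L^2}^2=\|b\|^2/2$. Changing the sign of $\Phi$ if necessary, we may assume that the positive part of $b$ satisfies $\|b^+\|\ge\|f_2\|_{L^2}$.

Let $z$ be a vector whose coordinates have independent random signs and satisfy

$$z_i^2=\frac{\sqrt s\,b_i^+}{4\|b^+\|},\qquad\text{so that}\quad\sum_iz_i^4=\frac s{16}.$$

The function $h(u)=\mathbb E_z\exp\big((z,u)-\|z\|^2/2\big)$ is a probability density with respect to the Gaussian measure. The assumption on $f$ therefore gives

$$\Big|\sum_{\ell\ge1}\mathbb E f_{2\ell}h_{2\ell}\Big|=|\mathbb E fh-\mathbb E f|\le1 .$$

The first term of this sum is

$$\mathbb E f_2h_2=\frac12\sum_ib_iz_i^2\ge\frac{\sqrt s}8\|f_2\|_{L^2}.$$

For the other terms, let $z'$ be an independent copy of $z$. Khintchine's inequality gives

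$$\|h_{2\ell}\|_{L^2}^2=\frac{\mathbb E(z,z')^{2\ell}}{(2\ell)!}\le\frac{(2\ell-1)!!}{(2\ell)!}\Big(\frac s{16}\Big)^\ell.$$

Since $\rho_\ell\le(2\ell-1)!!/s^\ell$, we obtain

$$\sum_{\ell\ge2}\rho_\ell\|h_{2\ell}\|_{L^2}^2\le\sum_{\ell\ge2}\binom{2\ell}{\ell}4^{-\ell}16^{-\ell}\le\frac38\sum_{\ell\ge2}16^{-\ell}=\frac1{640}.$$

By (7) and the Cauchy–Schwarz inequality, the terms with $\ell\ge2$ contribute at most $\frac1{25}\sqrt{\operatorname{Var}\Phi}$ in absolute value. This proves (8). □

Let $F$ have bounded differences, and let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbf R^n$. For $0\le r\le m$, we average over the last $r$ of them:

$$F^{(r)}(g_1,\dots,g_{m-r})=\mathbb E\big[F(\operatorname{span}\{g_1,\dots,g_m\})\mid g_1,\dots,g_{m-r}\big].$$

This integral is defined for all linearly independent arguments and depends only on their span. The sequence $F^{(m)},\dots,F^{(0)}$ is a martingale.

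**Lemma 3** *Fix $1\le r\le m$ and linearly independent $g_1,\dots,g_{m-r}$. For a standard Gaussian vector $u$, put $f(u)=F^{(r-1)}(g_1,\dots,g_{m-r},u)$. Then $f$ almost surely takes values in an interval of length one, and $\operatorname{Var}f\le500/r$. If $r\ge7$, then also $\mathbb E\|\nabla f\|^2\le2000/r$.*

**PROOF.** Take two vectors $u$ outside the span of the fixed vectors, and complete both choices with the same $r-1$ Gaussian vectors. The resulting subspaces are almost surely equal or adjacent. This proves the first statement.

Let $V_r$ be the supremum of $\operatorname{Var}f$ over the fixed vectors, so that $V_r\le1/4$, and put $K=\max_{r\le m}rV_r$. For any $r$, let $s=\lceil r/2\rceil$. Let $\Phi$ be $F^{(r-s)}$, regarded as a function of the $s$ vectors that follow the fixed ones. Martingale increments are orthogonal, so

$$\operatorname{Var}\Phi\le\sum_{i=r-s+1}^rV_i\le\frac{Ks}{r-s+1}\le K.$$

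Lemma 2 applies to $\Phi$ and $f$. As $\rho_\ell\le\rho_2\le3/s^2$ for $\ell\ge2$, it gives

$$rV_r\le\frac rs\Big(8+\frac{\sqrt K}3\Big)^2+\frac{3rK}{s^2}\le256+\frac{4K}9+\frac{12K}r.$$

At an index $r$ where the maximum $K$ is attained, we have $K\le r/4$. Hence $K\le259+4K/9$, and $K\le500$.

If $r\ge7$, then $s\ge4$, and the sequence $\ell\rho_\ell$ is nonincreasing. By (5) and (7), $\mathbb E\|\nabla f\|^2\le2\rho_1K\le4K/r$. □

We now split the change of $F$ into three parts, according to how many vectors have been averaged.

**Lemma 4** *Let $(\mathcal X,\mathcal Y)$ be the randomly oriented pair of Section 2, and let $1\le\varepsilon\le\sigma$. There is a random pair $(\mathcal X',\mathcal Y')$ of $m$-dimensional subspaces, with an orthogonally invariant distribution and at most $\sigma^2/\varepsilon^2$ nonzero angles, such that every $F$ with bounded differences admits a decomposition*

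$$F(\mathcal Y)-F(\mathcal X)=D_0+D_1+D_2,$$

*where, for $p=1,2$,*

$$\|D_0\|_{L^p}\le2\|F(\mathcal Y')-F(\mathcal X')\|_{L^p},\qquad\|D_1\|_{L^4}\le C\sqrt{\log(1+\varepsilon^2)},\qquad\|D_2\|_{L^2}\le C.$$

**PROOF.** Put $r_0=\lfloor\sigma^2/\varepsilon^2\rfloor$ and $r_1=\min\{m,6+\lceil\sigma^2\rceil\}$. Then $1\le r_0\le r_1\le16\varepsilon^2r_0$. We regard $F^{(r)}$ as a function of an $n\times m$ matrix through its first $m-r$ columns. Let $D_0,D_1,D_2$ be the changes from $Q(0)$ to $Q(1)$ of

$$F^{(0)}-F^{(r_0)},\qquad F^{(r_0)}-F^{(r_1)},\qquad F^{(r_1)},$$

respectively. By Gram–Schmidt orthogonalization, for each $\tau$ the sequence $F^{(r)}(Q(\tau))$ has the same distribution as the martingale above.

Let $\mathcal X'$ be the span of $g_1,\dots,g_m$, and obtain $\mathcal Y'$ by replacing the last $r_0$ vectors with independent copies. Jensen's inequality gives the bound for $D_0$.

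By Lemma 3, $F^{(r_0)}-F^{(r_1)}$ is a sum of martingale increments bounded by one. Their conditional variances add up to at most

$$V=\sum_{r_0<r\le r_1}\frac{500}r\le500\log(16\varepsilon^2).$$

The Burkholder–Rosenthal inequality [4] bounds the fourth moment of such a sum by $C(V^2+V)$. This gives the bound for $D_1$.

If $r_1=m$, then $D_2=0$. Otherwise $r_1\ge6+\sigma^2$, and we put $q=m-r_1$ and $\Psi=F^{(r_1)}$. We may assume that $F$ is smooth. Indeed, convolution with a smooth approximate identity on the orthogonal group preserves bounded differences and approximates $F$, and hence $\Psi$, in $L^2$.

The function $\Psi$ is symmetric in its $q$ arguments. For a standard Gaussian $n\times q$ matrix $G$, Lemma 3 with $r=r_1+1$ therefore gives $\mathbb E\|\nabla\Psi(G)\|_F^2\le Cq/r_1$. In the polar decomposition $G=ZP$, the factor $Z$ is a uniform orthonormal frame independent of $P$, and $\mathbb E P^{-2}=I/(n-q-1)$. As $\Psi$ depends only on the span, $\nabla\Psi(ZP)=\nabla\Psi(Z)P^{-1}$. Consequently,

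$$\mathbb E\|\nabla\Psi(Z)\|_F^2=(n-q-1)\,\mathbb E\|\nabla\Psi(G)\|_F^2\le\frac{Cnm}{r_1}.$$

Integrating (4) along the path, we get

$$\mathbb E D_2^2\le\frac{\|\theta\|^2}{m(n-m)}\cdot\frac{Cnm}{r_1}\le C.\qquad\square$$

## 4 Mean Ritz Value Proximities

For a set $J$ of $k$ indices, put

$$F_t(\mathcal X)=\#\{j\in J:\alpha_j<t\},\qquad D(t)=F_t(\mathcal Y)-F_t(\mathcal X).$$

If $N$ Ritz values lie below $t$, then $F_t=|J\cap\{1,\dots,N\}|$. So $F_t$ has bounded differences. Since both lists of Ritz values are ordered,

$$\sum_{j\in J}|\alpha_j-\beta_j|=\int_{\mathbf R}|D(t)|\,dt. \tag{9}$$

We can now prove the main result.

**Theorem 5** *Let $A\in\mathbf R^{n\times n}$ be symmetric, let $2m\le n$, and let $(\mathcal X,\mathcal Y)$ be a randomly oriented pair of $m$-dimensional subspaces with angles $\theta$. For every fixed $J\subset\{1,\dots,m\}$ with $k$ elements,*

$$\sum_{j\in J}\mathbb E|\alpha_j-\beta_j|\le C(\lambda_{\max}-\lambda_{\min})\sqrt{\frac mn\log\Big(1+\frac{k^2\sigma^2}{m^2}\Big)}.$$

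**PROOF.** We may assume that $\operatorname{tr}A=0$ and $\lambda_{\max}-\lambda_{\min}=1$. Put $\varepsilon=k\sigma/m$. If $\varepsilon\le1$, Theorem 1 bounds the sum by $C\varepsilon\sqrt{m/n}\le C\Omega_k$. So let $\varepsilon\ge1$, and note that $\varepsilon\le\sigma$.

We first restrict the range of $t$ in (9). For a fixed unit vector $v\in\mathbf R^m$, the vector $Qv$ is uniform on the sphere, where the Rayleigh quotient is $2$-Lipschitz and has mean zero. Concentration on the sphere and a $1/4$-net with at most $9^m$ points [17] give

$$\mathbb P\{\|Q^TAQ\|\ge t\}\le2\cdot9^me^{-cnt^2}.$$

We have $|D(t)|\le m$, and $D(t)=0$ if $|t|$ exceeds the absolute values of all the Ritz values. Taking $w=C\sqrt{m/n}$ with a sufficiently large constant, we obtain

$$\int_{|t|>w}\mathbb E|D(t)|\,dt\le\frac{Cme^{-m}}{\sqrt n}\le C\sqrt{\frac mn}. \tag{10}$$

For $|t|\le w$, we apply Lemma 4 to $F_t$. Let $\alpha_j'$ and $\beta_j'$ be the Ritz values on $\mathcal X'$ and $\mathcal Y'$. By (9) for this pair,

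$$\int_{-w}^w\mathbb E|D(t)|\,dt\le2\sum_{j\in J}\mathbb E|\alpha_j'-\beta_j'|+Cw\sqrt{\log(1+\varepsilon^2)}. \tag{11}$$

Conditionally on its angles $\theta'$, the pair $(\mathcal X',\mathcal Y')$ is randomly oriented. Moreover, $\|\theta'\|\le\pi\sigma/(2\varepsilon)=\pi m/(2k)$. Theorem 1 then bounds the sum on the right of (11) by $C\sqrt{m/n}$. Adding (10) and (11) proves the theorem. □

Theorem 5 says that the vector of mean changes is weakly majorized by a multiple of the vector with entries $\Omega_k-\Omega_{k-1}$, where $\Omega_0=0$. We state the consequence for gauge functions.

**Corollary 6** *Under the assumptions of Theorem 5, let $d_j=\mathbb E|\alpha_j-\beta_j|$. For every symmetric gauge function $g$,*

$$g([d_1,\dots,d_m])\le C(\lambda_{\max}-\lambda_{\min})\,g([\Omega_1-\Omega_0,\dots,\Omega_m-\Omega_{m-1}]).$$

*In particular,*

$$\sum_{j=1}^md_j^2\le C(\lambda_{\max}-\lambda_{\min})^2\,\frac{\min\{\sigma^2,\sigma\}}n.$$

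**PROOF.** The first inequality follows from Ky Fan's dominance theorem [3]. For the second, the derivative of $\sqrt{\log(1+x^2)}$ is at most $(1+x^2)^{-1/2}$, because $\log(1+x^2)\ge x^2/(1+x^2)$. The Cauchy–Schwarz inequality then gives

$$\sum_{k=1}^m(\Omega_k-\Omega_{k-1})^2\le\frac\sigma n\int_0^\sigma\frac{dx}{1+x^2}.\qquad\square$$

**Remark 7** *If $n/2<m<n$, Theorem 5 holds with $k^2\sigma^2/m^2$ replaced by*

$$\varepsilon^2=\frac{k\min\{k,n-m\}}{m(n-m)}\,\sigma^2.$$

*Indeed, at most $n-m$ angles are nonzero, and (4) remains valid. The matrix $Q_\perp^TAQ$ has rank at most $n-m$, so $\sum_{j\in J}\|Q_\perp^TAQv_j\|^2\le\min\{k,n-m\}(\lambda_{\max}-\lambda_{\min})^2/4$. The proof of Theorem 1 thus bounds the sum over $J$ by $C(\lambda_{\max}-\lambda_{\min})\varepsilon$. Lemma 4 applies to the orthogonal complements, since taking complements preserves adjacency and the nonzero angles. The rest of the proof is unchanged.*

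## 5 Sharpness of the Bound

As in [12], sharpness refers to the whole class of symmetric matrices. For given $n$, $m$ and $\theta$, let

$$S_k=\sup_{A,\ |J|=k}\ \frac{\sum_{j\in J}\mathbb E|\alpha_j-\beta_j|}{\lambda_{\max}-\lambda_{\min}},$$

where $A$ is symmetric and nonscalar.

**Theorem 8** *For $1\le k\le m\le n/2$ and all angles,*

$$S_k\ge c\max\Big\{\frac km\,\Omega_m,\ \sqrt{\frac mn}\,\Omega_k\Big\}. \tag{12}$$

*Consequently, if $\min\{m/k,\ n/m,\ \sigma\}\le b$, then $c_b\Omega_k\le S_k\le C\Omega_k$, where $c_b>0$ depends only on $b$.*

The proof uses two random matrices $A$, each independent of the subspaces.

- **Model I.** Here $k=m$ and $A=\mathcal G/\sqrt m$, where $\mathcal G$ is a standard Gaussian element of the space of symmetric $n\times n$ matrices with the Frobenius inner product.
- **Model II.** Here $k\le m/20$ and $A=\mathcal G\Lambda\mathcal G^T/m$, where $\mathcal G$ is a standard Gaussian $n\times k$ matrix. The matrix $\Lambda$ is diagonal and independent of $\mathcal G$, with independent diagonal entries uniform on $[1,2]$.

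In both models, $J$ indexes the $k$ largest Ritz values. We choose the bases so that $Q_{\mathcal X}^TQ_{\mathcal Y}=\Gamma=\operatorname{diag}(\cos\theta_j)$. Put $G=Q_{\mathcal X}^T\mathcal GQ_{\mathcal X}$ in Model I and $G=Q_{\mathcal X}^T\mathcal G$ in Model II, and define $G'$ in the same way from $Q_{\mathcal Y}$. Given the subspaces, $G$ and $G'$ are jointly Gaussian and standard. Their cross-covariance is $\Gamma\otimes\Gamma$ in Model I and $\Gamma\otimes I_k$ in Model II.

The numbers $\alpha_j$, $j\in J$, are the eigenvalues of the $k\times k$ matrix

$$H=G/\sqrt m\quad\text{(Model I)},\qquad H=\Lambda^{1/2}W\Lambda^{1/2},\ \ W=G^TG/m\quad\text{(Model II)}.$$

Standard estimates for norms of Gaussian matrices [17] give an absolute constant $C_0$ such that

$$\mathbb P\{\|H\|\ge t\}\le e^{-cmt},\qquad t\ge C_0. \tag{13}$$

They also show that the mean spread of $A$ is at most $C\sqrt{n/m}$ in Model I and at most $Cn/m$ in Model II. In Model II, moreover,

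$$\mathbb E\|W\|^6+\mathbb E\|W^{-1}\|^6\le C. \tag{14}$$

For the inverse, this follows from $m-k\ge19$ and the bound $\mathbb P\{\|G^\dagger\|\ge et\sqrt m/(m-k+1)\}\le t^{-(m-k+1)}$ for $t\ge1$ [9, Proposition 10.4].

We need three lemmas. The first limits clustering of the Ritz values. Put $\eta=1$ in Model I and $\eta=1+\|W\|^2$ in Model II.

**Lemma 9** *For $\delta>0$, let $M_t=\#\{j\in J:|\alpha_j-t|<\delta\}$. In both models,*

$$\mathbb E\Big[\eta\int_{\mathbf R}M_t^p\,dt\Big]\le Ck\delta(1+k\delta)^{p-1},\qquad p=2,3.$$

**PROOF.** We always have $\int M_t^p\,dt\le2\delta k^p$. This settles the case $\delta\ge1$, so let $\delta<1$.

In Model I, $H$ is a rescaled matrix from the Gaussian orthogonal ensemble. By [1, Theorem 2], the $i$th factorial moment of $M_t$ is at most $(Ck\delta)^i$. Hence $\mathbb EM_t^p\le Ck\delta(1+k\delta)^{p-1}$, which we integrate over $|t|\le C_0+1$. By (13), the remaining $t$ contribute at most $2\delta k^pe^{-cm}\le Ck\delta$.

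In Model II, we fix $G$ and average over $\Lambda$. The matrix $H$ has the same eigenvalues as $W^{1/2}\Lambda W^{1/2}$, in which each entry of $\Lambda$ multiplies a positive semidefinite matrix of rank one. Let $N(\Lambda)$ be the number of eigenvalues below $t+\delta$, and put $a=2\delta\|W^{-1}\|$. Adding $aI$ to $\Lambda$ raises every eigenvalue by at least $2\delta$. Increasing the entries one at a time, we get

$$M_t\le N(\Lambda)-N(\Lambda+aI)=\sum_{i=1}^k\Delta_i,$$

where $\Delta_i\ge0$ is the drop of $N$ at the $i$th step.

As a function of its $i$th entry, $N$ is nonincreasing with total drop at most one. So the mean of $\Delta_i$ over that entry is at most $a$. Replacing that entry with an independent copy gives a count $M_t^{(i)}$ that has the same distribution as $M_t$, does not depend on the original entry, and satisfies $M_t\le M_t^{(i)}+1$. Therefore

$$\mathbb E_\Lambda M_t^p\le\sum_{i=1}^k\mathbb E_\Lambda\big[\Delta_i(M_t^{(i)}+1)^{p-1}\big]\le ka\,\mathbb E_\Lambda(M_t+1)^{p-1}.$$

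Using this for $p=1,2,3$ in turn gives $\mathbb E_\Lambda M_t^p\le Cka(1+ka)^{p-1}$. The count $M_t$ vanishes outside $[-1,2\|W\|+1]$. We integrate over this interval, multiply by $\eta$, and average over $G$ using (14). □

The second lemma measures the loss of correlation caused by the angles.

**Lemma 10** *Let $T\in(\mathbf R^m)^{\otimes l}$, $l\ge1$, be a unit tensor with $U^{\otimes l}T=T$ for all orthogonal $U$. Then*

$$\frac{c\,l\sigma^2}{m+l\sigma^2}\le1-(T,\Gamma^{\otimes l}T)\le\frac{l\sigma^2}m.$$

**PROOF.** The squared entries of $T$ define a probability distribution on the multi-indices $(i_1,\dots,i_l)$. By invariance under permutation matrices, each $i_\nu$ is uniform. The upper bound follows from $1-\prod_\nu\cos\theta_{i_\nu}\le\sum_\nu\sin^2\theta_{i_\nu}$.

For the lower bound, $l$ is even, because we may take $U=-I$. We decompose the tensor space into an orthogonal sum of irreducible $GL(m)$-modules. The components of $T$ are again orthogonally invariant.

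We use the following facts on zonal polynomials; see [10] and [7, Chapter XI]. An irreducible module contains a nonzero orthogonally invariant vector only if its highest weight is $2\kappa$, where $\kappa$ is a partition of $l/2$. A unit invariant vector $T_\kappa$ in such a module satisfies

$$(T_\kappa,\Gamma^{\otimes l}T_\kappa)=\mathbb E_U\prod_{i=1}^m\big[\det{}_i(U^T\Gamma^2U)\big]^{\kappa_i-\kappa_{i+1}}.$$

Here $U$ is Haar orthogonal, $\det_i$ is the leading principal minor of order $i$, and $\kappa_{m+1}=0$.

By Hadamard's inequality, the product is at most $\prod_i(U^T\Gamma^2U)_{ii}^{\kappa_i}$. Applying Hölder's inequality and summing over the components, we get

$$(T,\Gamma^{\otimes l}T)\le\mathbb E(1-\zeta)^{l/2},\qquad\zeta=\sum_ju_j^2\sin^2\theta_j,$$

where $u$ is a uniform unit vector in $\mathbf R^m$. We have $\mathbb E\zeta=\sigma^2/m$ and $\mathbb E\zeta^2\le3(\mathbb E\zeta)^2$. By the Paley–Zygmund inequality, $\zeta\ge\sigma^2/(2m)$ with probability at least $1/12$. Hence $1-(T,\Gamma^{\otimes l}T)\ge\frac1{12}\big(1-e^{-l\sigma^2/(4m)}\big)$, which implies the lower bound. □

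These two lemmas give two-sided information on the Fourier transform $\widehat D(\xi)=\int e^{\mathrm i\xi t}D(t)\,dt$.

**Lemma 11** *In both models, for all angles and all $\xi\ne0$,*

$$\frac{c\,k\sigma^2}{m^2+\sigma^2(\xi^2+k|\xi|)}\le\mathbb E|\widehat D(\xi)|^2\le\frac{Ck\sigma^2}{m^2}. \tag{15}$$

**PROOF.** Let $\varphi(G)=\operatorname{tr}e^{\mathrm i\xi H}$. Then $\widehat D(\xi)=(\varphi(G)-\varphi(G'))/(\mathrm i\xi)$. We first estimate the derivatives of $\varphi$ with respect to $G$.

The gradient is $\mathrm i\xi m^{-1/2}e^{\mathrm i\xi H}$ in Model I and $2\mathrm i\xi m^{-1}G\Lambda^{1/2}e^{\mathrm i\xi H}\Lambda^{1/2}$ in Model II. As $e^{\mathrm i\xi H}$ is unitary and $I\le\Lambda\le2I$,

$$c\,\xi^2k/m\le\mathbb E\|\nabla\varphi\|_F^2\le C\xi^2k/m. \tag{16}$$

By the Daleckii–Krein formula [3], the Hessian of $H\mapsto\operatorname{tr}e^{\mathrm i\xi H}$ is diagonal in a suitable orthonormal basis. Its diagonal entries are the divided differences of $\mathrm i\xi e^{\mathrm i\xi x}$ at pairs of eigenvalues. Its squared Frobenius norm is therefore at most $\xi^2Y$, where

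$$Y=\sum_{i,j\in J}\min\{\xi^2,\,4|\alpha_i-\alpha_j|^{-2}\}.$$

The number of pairs with $|\alpha_i-\alpha_j|\le\delta$ is at most $\delta^{-1}\int M_t^2\,dt$. Lemma 9 with $\delta=2^\nu/|\xi|$ gives

$$\mathbb E\,\eta Y\le C\sum_{\nu\ge0}4^{-\nu}\xi^2k\Big(1+\frac{2^\nu k}{|\xi|}\Big)\le Ck(\xi^2+k|\xi|).$$

The differential of $G\mapsto H$ has squared norm $1/m$ in Model I and at most $16\|W\|/m$ in Model II. In Model II, the chain rule produces the additional term $2\mathrm i\xi m^{-1}I_m\otimes\Lambda^{1/2}e^{\mathrm i\xi H}\Lambda^{1/2}$, whose squared Frobenius norm is at most $C\xi^2k/m$. Thus, in both models,

$$\mathbb E\|\nabla^2\varphi\|_F^2\le\frac{C\xi^2k}m\Big(1+\frac{\xi^2+k|\xi|}m\Big). \tag{17}$$

Let $w_d$ be the squared $L^2$ norm of the $d$th Hermite component of $\varphi$, averaged over $\Lambda$ in Model II. The function $\varphi$ is invariant under $G\mapsto UGU^T$ in Model I and under $G\mapsto UG$ in Model II, for orthogonal $U$. Lemma 10 therefore applies to the real and imaginary parts of its Hermite tensors. In Model I we take $l=2d$. In Model II we take $l=d$, after fixing the indices that belong to $\mathbf R^k$. By (6),

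$$c\sum_d\frac{d\,w_d}{d+m/\sigma^2}\le\mathbb E|\varphi(G)-\varphi(G')|^2\le\frac{C\sigma^2}m\sum_dd\,w_d.$$

The upper bound in (15) follows from (5) and (16). For the lower bound, the Cauchy–Schwarz inequality gives

$$\sum_d\frac{d\,w_d}{d+m/\sigma^2}\ge\frac{\big(\sum_dd\,w_d\big)^2}{\sum_dd^2w_d+(m/\sigma^2)\sum_dd\,w_d}.$$

We insert (5), (16) and (17), and use $m/\sigma^2\ge1$. □

**PROOF of Theorem 8.** Put $\varepsilon=k\sigma/m$ and $L=\log(1+\varepsilon^2)$. We claim that in both models

$$\int_{\mathbf R}\mathbb E|D(t)|\,dt\ge c\sqrt L. \tag{18}$$

*Large $\varepsilon$.* Let $\chi$ be the uniform probability density on $[-1/k,1/k]$, and let $\widetilde D=D*\chi$. Since $|\widehat\chi|\ge c$ on $[0,k]$, Plancherel's theorem and (15) give

$$\int_{\mathbf R}\mathbb E\widetilde D^2\,dt\ge c\int_0^k\frac{k\sigma^2\,d\xi}{m^2+2\sigma^2k\xi}\ge cL.$$

By (13), the complement of $[-C_0-1,C_0+1]$ contributes at most $Ck^2e^{-cm}\le C$. In this part of the proof, $\|\cdot\|_p$ denotes the $L^p$ norm on the product of this interval and the probability space. Thus $\|\widetilde D\|_2\ge c\sqrt L-C$.

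For fixed $A$, the convolution of $F_t$ with $\chi$ has bounded differences, so Lemma 4 gives $\widetilde D=D_0+D_1+D_2$. For the pair $(\mathcal X',\mathcal Y')$, the sum of the squared sines is at most $m^2/k^2$. We apply the upper bound in (15) conditionally on this pair. Plancherel's theorem then gives $\|D_0\|_2^2\le Ck^{-1}\int\chi^2\le C$. Hence

$$\|\widetilde D-D_1\|_2\le C,\qquad\|D_1\|_4\le C\sqrt L.$$

If $\varepsilon$ exceeds a sufficiently large absolute constant $\varepsilon_0$, then $\|D_1\|_2\ge c\sqrt L$. By Hölder's inequality,

$$\|\widetilde D\|_1\ge\|D_1\|_1-C\ge\frac{\|D_1\|_2^3}{\|D_1\|_4^2}-C\ge c\sqrt L.$$

Convolution with $\chi$ does not increase the $L^1$ norm on $\mathbf R$, so (18) follows.

*Bounded $\varepsilon$.* Let $\varepsilon\le\varepsilon_0$ and $\delta=\sigma/m=\varepsilon/k$. We now take

$$\psi=\frac1{2\delta}\big(\mathbf 1_{[0,\delta)}-\mathbf 1_{[-\delta,0)}\big),\qquad\widetilde D=D*\psi.$$

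For $1\le\delta\xi\le2$, we have $|\widehat\psi(\xi)|\ge c$, and the denominator on the left of (15) is at most $Cm^2$. Therefore

$$\int\mathbb E\widetilde D^2\,dt\ge\frac{c\,k\sigma^2}{m^2\delta}=c\varepsilon.$$

Since $\psi$ has integral zero, its convolution with $F_t(\mathcal X)$ is at most $M_t/2$ in absolute value. The same holds for $\mathcal Y$. Lemma 9 thus gives $\int\mathbb E|\widetilde D|^3dt\le C\varepsilon$. Using $\int|\psi|=1$ and the Cauchy–Schwarz inequality, we obtain

$$\int\mathbb E|D|\,dt\ge\int\mathbb E|\widetilde D|\,dt\ge\frac{\big(\int\mathbb E\widetilde D^2dt\big)^2}{\int\mathbb E|\widetilde D|^3dt}\ge c\varepsilon\ge c\sqrt L.$$

This completes the proof of (18).

By (9), the left side of (18) is at most $S_k$ times the mean spread of $A$. Model I therefore gives $S_m\ge c\Omega_m$. Keeping the $k$ largest of the $m$ mean changes gives $S_k\ge(k/m)S_m$, which is the first bound in (12). Model II gives $S_k\ge c\sqrt{m/n}\,\Omega_k$ for $k\le m/20$. For $k>m/20$, this second bound follows from the first.

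The last statement of the theorem is immediate if $m/k\le b$ or $n/m\le b$. If $\sigma\le b$, it follows from $(k/m)\Omega_m\ge c_b\,\varepsilon\sqrt{m/n}\ge c_b\Omega_k$. □

**Remark 12** *We have not determined the order of $S_k$ when $m/k$, $n/m$ and $\sigma$ are all large. In that range, our two bounds differ by a factor of at most $C\sqrt{n/m}$. Also, $J$ is fixed before the orientation is drawn. Theorem 5 therefore estimates the Ky Fan norms of the vector of mean changes, which for $k<m$ may be smaller than the means of the Ky Fan norms.*

## 6 Conclusions

- For every real symmetric matrix and a randomly oriented pair of trial subspaces of dimension $m\le n/2$, the mean absolute changes of any $k$ Ritz values with fixed indices add up to at most $C\Omega_k$ times the spread.
- This bounds the vector of mean changes in every symmetric gauge function.
- Over all matrices, the largest mean total change, relative to the spread, has exact order $\sqrt{(m/n)\log(1+\sum_j\sin^2\theta_j)}$ for all angles. The worst-case bound (1) has $\sum_j\sin\theta_j$ in its place.
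- For partial sums, the order $\Omega_k$ is exact whenever $m/k$, $n/m$ or $\sigma$ is bounded.
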